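# HOW LONG CAN BOOSTING RUN? THRESHOLDS ON THE TOTAL STEP-SIZE FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Boosting with restricted step-sizes is consistent when the number of iterations diverges and the total step-size stays within a suitable budget $\beta_m$, where $m$ is the sample size. Zhang and Yu gave sufficient budgets for five losses. We ask which budgets are *safe*, meaning that every diverging stopping rule within the budget is consistent for all distributions and all base classes of a given size.

We consider binary labels and base classes built from classifiers with $L_1$ covering exponent $d$, an integer at least 2. When the span attains the Bayes convex risk, a budget is safe for the classification error if and only if $\beta_m=o(m^{(d+1)/(2d)})$, for all five losses. For the convex risk itself, the same condition is necessary and sufficient under the logistic loss. Under losses of power growth $p\ge2$, including least squares, the exact condition is $\beta_m^p=o(m/\ln m)$. Under the exponential loss, $e^{\beta_m}=o(m/\ln m)$ is necessary, and it is sufficient up to a factor $(\ln\ln m)^2$.

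For two-level threshold networks on $[0,1]^d$, $d\ge2$, a total step-size proportional to $m^{(d+1)/(2d)}$ makes the convex risk inconsistent for every distribution with a bounded density and positive Bayes error.

**1. Introduction.** Early stopping regularizes boosting, and the natural clock for it is the sum of the step-sizes. Zhang and Yu [24] proved that greedy boosting over a VC class is consistent as long as this clock diverges and remains below a level $\beta_m$. Their level depends strongly on the loss. It is $o(m^{1/2})$ for logistic regression, $o(m^{1/4})$ for least squares, and logarithmic for the exponential loss. They warned against reading meaning into these rates, and in their simulations cross-validation stopped later than the theoretical rules. In this paper we ask what the true levels are, and whether they really depend on the loss.

Two different things can end the period of consistency. The first is that the ensemble becomes able to fit label noise on a fixed fraction of the sample. In the worst case this happens at total step-size

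$$b_m=m^{(d+1)/(2d)},$$

whichever loss is used. The second is that the ensemble becomes very wrong on a set of probability about $(\ln m)/m$ that the sample has missed. This does not affect the classification error, but it spoils the risk under a loss $\phi$ once $\phi(-\beta_m)$ reaches $m/\ln m$. The resulting conditions for the convex risk are as follows, for integer $d\ge2$.

| Loss | Sufficient by [24] | This paper |
|---|---|---|
| Logistic | $\beta_m=o(m^{1/2})$ | iff $\beta_m=o(b_m)$ |
| (Modified) least squares | $\beta_m=o(m^{1/4})$ | iff $\beta_m^2=o(m/\ln m)$ |
| $p$-norm | $\beta_m=o(m^{1/(2p)})$ | iff $\beta_m^p=o(m/\ln m)$ |
| Exponential | $\beta_me^{\beta_m}=o(m^{1/2})$ | threshold $\ln m-\ln\ln m$, up to $O(\ln\ln\ln m)$ |

Later work on consistency has mostly concerned unrestricted steps. Bartlett and Traskin [6] showed that AdaBoost is consistent after $m^{a}$ rounds for $a<1$, and asked whether more rounds are allowed. Telgarsky [22] obtained a counterpart for the logistic loss. These results give sufficient conditions only. As a by-product of our analysis, AdaBoost on noisy data may run for $o(m^{1+1/d})$ rounds.

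Our positive result for classification combines two known devices. One is the truncation used in [6]. The other is the entropy bound for convex hulls [3, 9], which was applied to boosting in [7, 12]. The untruncated risk needs more. We treat its level sets one at a time, by a relative deviation argument in the style of [4]. For least squares, the bound of Srebro, Sridharan and Tewari [20] already gives the sufficient condition $\beta_m^2=o(m/\ln^3m)$. The exact logarithm comes from the small $\varepsilon$-approximations of [16], and it is matched by a coupon collector construction of the kind used in [2].

The main difficulty is to show that overfitting at time $b_m$ does harm. The training risk falls too low at that time because of the discrepancy of half-spaces [1], which Mannor and Meir [14] connected with weak learning. However, a small training risk does not imply a large true risk, since the noise might be fitted by narrow spikes. For kernel methods in fixed dimension, spikes are excluded by Sobolev inequalities [10, 18]. Threshold networks are discontinuous, so that route is closed. We show instead that a spiky network would reveal which of several nearby, exchangeable points was in the sample, and that networks of 1-norm $O(b_m)$ have too little local entropy to do so. Our dimension is fixed throughout; see [21] for benign overfitting of boosting in high dimensions.

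Section 2 describes the procedure and Section 3 states the results. Section 4 collects preparatory estimates. Sufficiency is proved in Section 5 and necessity in Section 6. A refinement needed for the exponential loss is deferred to Section A.1.

**2. The boosting procedure.** We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_m,Y_m)$ with $Y_i=\pm1$. Their common law is $P$, their empirical measure is $P_m$, and $\eta(x)=P(Y=1\mid X=x)$. The loss $\phi(t)$ is one of

$$\ln(1+e^{-t}),\qquad e^{-t},\qquad (1-t)^2,\qquad (1-t)_+^2,\qquad |1-t|^p\quad(p\ge2).$$

We call the last three *power losses*, with $p=2$ for the two quadratic ones.

Put $Q(f)=P\phi(Yf(X))$ and $\hat Q(f)=P_m\phi(Yf(X))$. Let $L(f)$ be the error probability of $\operatorname{sign}f$, where $\operatorname{sign}0=1$. The infima of $Q$ and $L$ over measurable functions are $Q^*$ and $L^*$.

The base class $S=-S$ consists of functions bounded by 1. For $f\in\operatorname{span}(S)$, let $\|f\|_1$ be the infimum of $\sum|w_j|$ over representations $f=\sum w_jg_j$ with $g_j\in S$. We write

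$$F_\beta=\{f:\|f\|_1\le\beta\},\qquad Q_S=\inf_{f\in\operatorname{span}(S)}Q(f).$$

Fix deterministic sequences $h_k>0$ and $\varepsilon_k\ge0$ with

$$\sum h_k=\infty,\qquad\sum h_k^2<\infty,\qquad\sum\varepsilon_k<\infty.\tag{1}$$

ALGORITHM 2.1 (Restricted step-size boosting [24]). Start from $\hat f_0=0$. For $k\ge0$, set $\hat f_{k+1}=\hat f_k+\alpha_kg_k$, where $|\alpha_k|\le h_k$ and $g_k\in S$ satisfy

$$\hat Q(\hat f_{k+1})\le\inf_{|\alpha|\le h_k,\ g\in S}\hat Q(\hat f_k+\alpha g)+\varepsilon_k.$$

A *run* is any way of making these choices. The total step-size is $s_k=\sum_{j<k}h_j$, so that $\|\hat f_k\|_1\le s_k$. All our results on this algorithm hold for every schedule satisfying (1). Runs and suprema are assumed measurable. The letter $C$ denotes constants that do not depend on $m$ and may change from line to line.

**3. Assumptions and main statistical results.**

3.1. *Base classes and budgets.* We write $N(\tau,\cdot)$ for covering numbers at radius $\tau$.

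DEFINITION 3.1. The class $S$ has *exponent* $d$ if there is a class $H=-H$ of $\pm1$-valued functions with two properties.

1. On each finite set, every $g\in S$ is a convex combination of members of $H$.
2. For some $C_0$, we have $N(\tau,H,L_1(\nu))\le C_0\tau^{-d}$ for all $0<\tau\le1$ and all finitely supported probability measures $\nu$.

The second property forces $H$ to have a finite VC-dimension $V$. By Haussler's packing lemma [11, 15], it holds if $V\le d$. It also holds if $d>1$ and $H$ has $O(n^d)$ traces on $n$ points. Thus decision stumps have exponent 1, and threshold or $\tanh$ units on $R^d$ have exponent $d$.

DEFINITION 3.2. A *budget* is a deterministic positive sequence $\beta_m\to\infty$. A stopping rule $\hat k$ is *within the budget* if $\|\hat f_{\hat k}\|_1\le\beta_m$ and $\hat k\ge k_m$ for some deterministic $k_m\to\infty$.

Given $d$ and $\phi$, consider all classes of exponent $d$, all distributions, all runs and all stopping rules within the budget. The budget is *safe for the risk* if always $EQ(\hat f_{\hat k})\to Q_S$. It is *safe for classification* if $EL(\hat f_{\hat k})\to L^*$ whenever $Q_S=Q^*$.

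This is the form of the guarantee in [24], Theorem 3.1. Our counterexamples use deterministic stopping times with $s_k\le\beta_m$. The thresholds are therefore the same whether the budget limits the 1-norm or the total step-size.

3.2. *Main results.* Recall that $b_m=m^{(d+1)/(2d)}$.

THEOREM 3.1. *Let $d\ge2$ be an integer. For each of the five losses, a budget is safe for classification if and only if $\beta_m=o(b_m)$. Sufficiency holds for every real $d\ge1$.*

THEOREM 3.2. *Let $d\ge2$ be an integer.*

(i) *For the logistic loss, a budget is safe for the risk if and only if $\beta_m=o(b_m)$.*

(ii) *For a power loss, it is safe for the risk if and only if $\beta_m^p=o(m/\ln m)$.*

(iii) *For the exponential loss, it is safe for the risk if $e^{\beta_m}(\ln\ln m)^2=o(m/\ln m)$, and only if $e^{\beta_m}=o(m/\ln m)$.*

The level $b_m$ is attained by a standard base class, for every run.

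THEOREM 3.3. *Let $d\ge2$, and let $S$ consist of the functions $\pm\operatorname{sign}(w^Tx+b)$ on $R^d$. Suppose that $X$ has a bounded density on $[0,1]^d$. Take any of the five losses, any run, and deterministic $k_m$ with $s_{k_m}/b_m\to c\in(0,\infty)$.*

(i) *If $L^*>0$, then $\liminf EQ(\hat f_{k_m})>Q^*$.*

(ii) *If $P(\eta(X)\notin\{0,\frac12,1\})>0$, there is $c_0<\infty$ such that $c>c_0$ implies $\liminf EL(\hat f_{k_m})>L^*$.*

(iii) *For each $c>0$, there is a distribution with $X$ uniform for which $\liminf EL(\hat f_{k_m})>L^*$.*

Here $Q_S=Q^*$, since the span approximates continuous functions on the cube uniformly. So for each noisy distribution with a bounded density, logistic boosting of threshold units is consistent when $k_m\to\infty$ and $s_{k_m}/b_m\to0$. Its risk is inconsistent when this ratio has a finite positive limit.

Trees can safely be boosted for much longer than networks.

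COROLLARY 3.1. *Let $S$ consist of signed orthant indicators on $R^D$, or of trees on $R^D$ with axis-parallel splits, a bounded number of leaves and values in $[-1,1]$. Suppose that $Q_S=Q^*$ and $\beta_m=o(m/\ln^{2D+1}m)$. Then $EL(\hat f_{\hat k})\to L^*$ for each of the five losses and every stopping rule within the budget.*

The simulations of [24] stop least squares boosting of stumps at total step-size $m^\rho$, with a guarantee for $\rho<1/4$. This rule is in fact consistent for classification for all $0<\rho<1$.

COROLLARY 3.2. *Let $S$ be $\pm1$-valued with exponent $d\ge1$. Suppose that $L^*>0$ and that $Q_S=Q^*$ for the exponential loss. Run AdaBoost, with an optimal base classifier and unrestricted exact line search, for $k_m\to\infty$ rounds. Its expected error tends to $L^*$ if $k_m=o(m^{1+1/d})$. For $\pm1$-valued trees as in Corollary 3.1, it suffices that $k_m=o(m^2/\ln^{4D+2}m)$.*

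**4. Preparatory results.**

4.1. *Numerical convergence.* The following is a variant of Lemmas 4.1 and 4.2 of [24].

LEMMA 4.1. *There is a deterministic sequence $e_l\to0$ such that, for all samples, $l\le k$, $B>0$ and $\bar f\in F_B$,*

$$\hat Q(\hat f_k)\le\hat Q(\bar f)+\frac{s_l+B}{s_k+B}\,\hat Q(\hat f_l)+e_l.\tag{2}$$

PROOF. Since $\alpha=0$ is allowed, $\hat Q(\hat f_j)\le\phi(0)+\sum\varepsilon_i$ for all $j$. For $|z|\le\max_kh_k$, each loss satisfies

$$\phi(t+z)\le\phi(t)+z\phi'(t)+Cz^2(1+\phi(t)).$$

Let $\lambda_j=\sup_{g\in S}P_m[-\phi'(Y\hat f_j)Yg]\ge0$. Then

$$\hat Q(\hat f_{j+1})\le\hat Q(\hat f_j)-h_j\lambda_j+Ch_j^2+\varepsilon_j.$$

Put $\Delta_j=(\hat Q(\hat f_j)-\hat Q(\bar f))_+$. Convexity gives $\Delta_j\le\lambda_j(s_{j+1}+B)$, and hence

$$\Delta_{j+1}\le\frac{s_j+B}{s_{j+1}+B}\,\Delta_j+Ch_j^2+\varepsilon_j.$$

Iterate from $l$ to $k$, and take $e_l=\sum_{j\ge l}(Ch_j^2+\varepsilon_j)$. □

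Fix $\bar f$ in (2), and let first $k$ and then $l$ grow. Since $E\hat Q(\bar f)=Q(\bar f)$, we obtain

$$\limsup_{l\to\infty}\ \sup_m\ E\sup_{k\ge l}\hat Q(\hat f_k)\le Q_S.\tag{3}$$

4.2. *Entropy bounds.* We use four published results.

**(F1)** ([3, 9]; see also [23], Theorem 2.6.9.) Let $K$ lie in the unit ball of a Hilbert space, with $N(\tau,K)\le C_1\tau^{-W}$ for $0<\tau\le1$. Then $\ln N(\tau,\operatorname{conv}K)\le C\tau^{-2W/(W+2)}$, where $C$ depends only on $C_1$ and $W$.

**(F2)** ([19], Theorem 4.4.) There are absolute constants $c_1,C>0$ with the following property. If a class of $[-1,1]$-valued functions on $n$ points has fat-shattering dimension $v$ at scale $c_1$, then it has a sup-norm $\frac14$-net of log-cardinality at most $Cv\ln^2(en/v)$.

The other two concern a set system of finite VC-dimension and a finitely supported probability measure $\mu$. Their constants depend only on the VC-dimension.

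**(F3)** ([16].) There is $a'\in(0,2)$ such that, for $0<\tau\le1$, some list of at most $C\tau^{-a'}$ points has an empirical measure $\mu'$ with $|\mu'(G)-\mu(G)|\le\tau$ for all sets $G$ of the system.

**(F4)** ([13].) For $0<\theta,\zeta\le\frac12$, some list of at most $C\ln(1/\theta)/(\theta\zeta^2)$ points satisfies $|\mu'(G)-\mu(G)|\le\zeta\max(\theta,\mu(G))$ for all $G$.

We apply (F3) and (F4) to the dual sets $\{g\in H:yg(x)=1\}$, indexed by $(x,y)$. This system has finite VC-dimension because $H$ does.

Let $S$ have exponent $d$, and put $a=2d/(d+1)$, so that $b_m^a=m$. Members of $H$ satisfy $\|g-g'\|_{L_2}^2=2\|g-g'\|_{L_1}$. Thus (F1) applies with $W=2d$, and for every finitely supported $\nu$,

$$\ln N(\tau,F_\beta,L_2(\nu))\le C(\beta/\tau)^a.\tag{4}$$

Given points $(x_i,y_i)$, $i\le2m$, call $G$ a *$(t,\tau)$-separator* for $f$ if

$$\{i:y_if(x_i)\ge t+\tau\}\subset G\subset\{i:y_if(x_i)\ge t\}.$$

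LEMMA 4.2. *Let $m\ge2$, $t\in R$ and $0<\tau\le2\beta$. On any $2m$ points, some family of sets contains a $(t,\tau)$-separator for each $f\in F_\beta$ and has log-cardinality at most*

$$K(\tau)=C\min\{(\beta/\tau)^{a'}\ln m,\ \ m^{1/8}(\beta/\tau)^{7a/8}\}.$$

PROOF. On the given points, $f=\beta\int g\,d\mu(g)$ for a probability measure $\mu$ on $H$. By (F3), $f$ is uniformly within $\tau/3$ of a function $f'$ equal to $\beta$ times an average of at most $C(\beta/\tau)^{a'}$ members of $H$. The set $\{i:y_if'(x_i)\ge t+\tau/2\}$ is a separator. Since $H$ has at most $(2m+1)^V$ traces, the first bound follows.

For the second bound, truncate the functions $i\mapsto(y_if(x_i)-t)/\tau$ to $[-1,1]$. Thresholding the members of a sup-norm $\frac14$-net at $\frac12$ gives separators.

Suppose that the truncated class shatters $v$ indices at scale $c_1$. By the Gilbert–Varshamov bound, $F_\beta$ contains at least $e^{v/8}$ functions, any two of which differ by at least $c_1\tau$ on a quarter of these indices. Then (4) gives $v\le C(\beta/\tau)^a$. Now apply (F2), together with $x\ln^2(e/x)\le Cx^{7/8}$ for $0<x\le1$. □

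4.3. *Relative deviations.*

LEMMA 4.3. *Fix $0<\delta<1$, and let $t,\tau$ be as in Lemma 4.2. With probability at least $1-m^{-3}$, all $f\in F_\beta$ satisfy*

$$P(Yf\ge t+\tau)\le(1+\delta)P_m(Yf\ge t)+C_\delta\,\frac{K(\tau)+\ln m}{m}.$$

PROOF. Put $u=C_\delta(K(\tau)+\ln m)$. Suppose that some $f$ violates the bound, and let $n_0=mP_m(Yf\ge t)$. Draw an independent second sample of size $m$. If $C_\delta$ is large, Chebyshev's inequality shows that with probability at least $3/4$ its count in $\{Yf\ge t+\tau\}$ is at least $1-\delta/4$ times the mean. That count then exceeds $(1+\delta/2)n_0+u/2$.

Let $G$ be a separator for $f$ on the combined sample. It has $|G|\ge u/2$, and its count in the second sample exceeds its count in the first by at least $\delta|G|/5$.

Now condition on the $2m$ points, and swap the $i$th points of the two samples independently with probability $\frac12$. For a fixed $G$, the difference of the counts is a sum of at most $|G|$ random signs. By Hoeffding's inequality, the event just described has probability at most $e^{-\delta^2u/100}$. A violation therefore has probability at most $2e^{K(\tau)-\delta^2u/100}\le m^{-3}$. □

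**5. Consistency within the budget.** In this section $\beta=\beta_m$ and $\hat f=\hat f_{\hat k}$.

5.1. *Classification.* Let $\pi_T$ denote truncation to $[-T,T]$, where $T\ge1$. Then $\phi(\pi_Tt)\le\phi(t)+e^{-T}$ for each of our losses. Suppose that

$$\sup_{x_1,\dots,x_m}\ln N(\tau,F_\beta,L_2(P_m))=o(m)\qquad\text{for every }\tau>0.\tag{5}$$

The truncated loss is bounded and Lipschitz. Symmetrization and a union bound over a $\tau$-net therefore give

$$E\sup_{f\in F_\beta}|Q(\pi_Tf)-\hat Q(\pi_Tf)|\to0.\tag{6}$$

PROOF OF SUFFICIENCY IN THEOREM 3.1. By (4), the condition $\beta=o(b_m)$ implies (5). From (3) and (6),

$$\limsup EQ(\pi_T\hat f)\le Q^*+e^{-T}.$$

Our losses are convex, with $\phi'(0)<0$ and a locally Lipschitz derivative. The calibration theorem of [5] thus gives $L(f)-L^*\le C(Q(f)-Q^*)^{1/2}$ for all $f$. Apply it to $\pi_T\hat f$, which has the same sign as $\hat f$, and let $T\to\infty$. □

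PROOF OF COROLLARY 3.1. It suffices to verify (5). Sharper entropy bounds are known under Lebesgue measure [8], but the usual dyadic decomposition works for any sample.

Replace coordinates by their ranks, and let $l=\lfloor\log_2m\rfloor+1$. A tree is a combination of boundedly many orthants with bounded coefficients. An orthant is a disjoint union of at most $l^D$ dyadic boxes. Hence each $f\in F_\beta$ is a combination of dyadic boxes with absolute coefficient sum at most $C\beta l^D$.

There are at most $(2m)^D$ boxes, and each point lies in at most $l^D$ of them. Round the coefficients toward zero to multiples of $\tau/l^D$. This changes $f$ by at most $\tau$. The result is $\tau/l^D$ times a signed sum of at most $C\beta l^{2D}/\tau$ boxes. So the log-covering number is at most $C\beta l^{2D+1}/\tau=o(m)$. □

PROOF OF COROLLARY 3.2. Choose $\beta$ satisfying (5) with $\beta/\sqrt{k_m}\to\infty$. By (6), with probability tending to one, $\hat Q\ge Q^*/2>0$ throughout $F_\beta$.

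An AdaBoost step of length $\alpha\in[0,\infty]$ uses a classifier with edge $\tanh\alpha$. If the step is cut to a finite length $t\le\alpha$, it multiplies $\hat Q$ by

$$\cosh t-\tanh\alpha\,\sinh t\le1/\cosh t.$$

Suppose that the sum of the lengths reaches $\beta$ within $k_m$ rounds, and cut the run at that point. By convexity of $\ln\cosh$, the resulting member of $F_\beta$ has $\hat Q\le\cosh(\beta/k_m)^{-k_m}$. This tends to zero, a contradiction. Hence the output lies in $F_\beta$ with probability tending to one.

By [17], Theorem 1, the empirical risk of AdaBoost is at most $\hat Q(\bar f)+\delta$ after $13B^6\delta^{-5}$ rounds, for any $\bar f$ with absolute coefficient sum at most $B$. This replaces (3), and the proof ends as for Theorem 3.1. □

5.2. *The convex risk.*

PROOF OF SUFFICIENCY IN THEOREM 3.2. In all three cases $\phi(-\beta)=o(m/\ln m)$. For the logistic loss this uses $b_m\le m^{3/4}$.

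Each loss is a sum of at most two terms $\chi(\pm t)$, where $\chi(t)$ is $\ln(1+e^t)$, $e^t$ or $(t\pm1)_+^p$. Since $F_\beta=-F_\beta$, it is enough to study $\chi(Yf)$.

Fix $0<\delta<1$, and put

$$v_j=\delta(1+\delta)^j,\qquad t_j=\chi^{-1}(v_j),\qquad\tau_j=t_j-t_{j-1}.$$

Let $J=O(\ln m)$ be the last index with $t_J\le\beta$. For large $m$, we have $\tau_j\le2\beta$ for $1\le j\le J$. For $t\le\beta$,

$$\sum_{j=1}^J(v_{j-1}-v_{j-2})I(t\ge t_{j-1})\le\chi(t)\le v_1+\sum_{j=1}^J(v_{j+1}-v_j)I(t\ge t_j).$$

Corresponding coefficients in the two sums have ratio $(1+\delta)^2$. Apply Lemma 4.3 at each level. With probability $1-O(m^{-2})$, all $f\in F_\beta$ satisfy

$$P\chi(Yf)\le(1+\delta)^3P_m\chi(Yf)+2\delta+C\,\frac{\phi(-\beta)\ln m}{m}+C\mathcal R,\tag{7}$$

where $\mathcal R=m^{-1}\sum_{j=1}^Jv_jK(\tau_j)$ and constants may depend on $\delta$.

For the logistic loss, $\chi$ is 1-Lipschitz, so $\tau_j\ge v_j/C$. Since $d\ge2$, we have $7a/8\ge7/6$. The second bound of Lemma 4.2 gives

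$$\mathcal R\le C(\beta^a/m)^{7/8}\sum_{j\ge1}v_j^{1-7a/8}\to0.$$

For a power loss, $\tau_j\ge v_j^{1/p}/C$. Since $a'<p$, the first bound gives

$$\mathcal R\le C\,\frac{\beta^{a'}\ln m}{m}\sum_{j=1}^Jv_j^{1-a'/p}\le C\,\frac{\beta^p\ln m}{m}\to0.$$

For the exponential loss, $\tau_j=\ln(1+\delta)$, and the first bound gives only

$$\mathcal R\le Ce^\beta\beta^2(\ln m)/m.\tag{8}$$

Section A.1 shows that, for boosting iterates, the remainder can be reduced to $Ce^\beta(\ln m)(\ln\ln m)^2/m$, which tends to zero.

On the exceptional event, $Q(\hat f)\le\phi(-\beta)=o(m)$. Taking expectations and using (3), we get $\limsup EQ(\hat f)\le(1+\delta)^3Q_S+4\delta$. Finally, let $\delta\to0$ and recall that $Q(\hat f)\ge Q_S$. □

**6. Overfitting at the thresholds.** In Sections 6.1–6.3, $S=H$ is the half-space class of Theorem 3.3.

6.1. *The cost of fitting noise.* Call a point of a finite list *$r$-isolated* if no other point of the list lies within distance $2r$. The next lemma is a dual form of the discrepancy bound for half-spaces [1].

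LEMMA 6.1. *Let $x_1,\dots,x_m\in[0,1]^d$ and $0<r\le1$. Suppose that $v\in R^m$ vanishes at all points that are not $r$-isolated. Then some $f$ with $\|f\|_1\le C_dr^{-1/2}|v|_2$ satisfies $f(x_i)=v_i$ for every $i$.*

PROOF. For $w\in R^m$, let $\Gamma=\max_{g\in H}\sum w_ig(x_i)$. By the separation theorem, it suffices to show that $\sum w_iv_i\le Cr^{-1/2}|v|_2\Gamma$.

Let $x_0=(3,0,\dots,0)$, and let $\sigma$ be the signed measure with masses $w_i$ at $x_i$ and $-\sum w_i$ at $x_0$. Since $H$ contains the constants $\pm1$, every half-space has $\sigma$-measure at most $2\Gamma$ in absolute value.

For a unit vector $\omega$, the function $t\mapsto\sigma\{\omega^Tx\le t\}$ vanishes outside a fixed bounded interval. Its Fourier transform at $z$ has modulus $|\hat\sigma(z\omega)|/|z|$. Plancherel's identity and polar coordinates give

$$\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}\,d\xi\le C\Gamma^2.$$

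Take a smooth $\varphi$ supported in the open unit ball with $\varphi(0)=1$. Put $u(x)=\sum v_i\varphi((x-x_i)/r)$. The nonzero terms have disjoint supports, so

$$\int|\hat u|^2\le C|v|_2^2r^d,\qquad\int|\hat u|^2|\xi|^{2d+2}\le C|v|_2^2r^{-d-2}.$$

By Cauchy–Schwarz, $\int|\hat u|^2|\xi|^{d+1}\le C|v|_2^2/r$. Since $\sum w_iv_i=\int u\,d\sigma$, Fourier inversion and a second use of Cauchy–Schwarz finish the proof. □

6.2. *Fitted noise cannot be hidden in spikes.* The following lemma applies to any estimator.

LEMMA 6.2. *Let $d\ge2$, and let $X$ have a bounded density on $[0,1]^d$. Fix a measurable set $U$, a measurable real function $u$, and $M<\infty$. Let $\hat f$ be an estimator with values in $F_{Mb_m}$. If*

$$E\,P(U\cap\{\hat f<u\})\to0$$

*along a sequence of sample sizes, then along that sequence, for every $\delta>0$,*

$$E\,P_m(U\cap\{\hat f<u-\delta\})\to0.$$

PROOF. Fix an integer $n\ge2$, and a small $\kappa>0$ to be chosen below. Divide the unit cube into cubes of side $r=1/\lceil m^{1/d}/\kappa\rceil$. Intersect them with $U$ and with its complement, and call the pieces of positive probability *cells*. There are $O(m)$ cells.

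*Decoys.* For each $i$, draw $n-1$ decoys independently from the law of $X$ conditioned on the cell of $X_i$. Shuffle $X_i$ uniformly with its decoys to form a row $X_{i1},\dots,X_{in}$. Before shuffling, the rows are independent and each is exchangeable. So, given the shuffled array, the positions of the true points are independent and uniform on $\{1,\dots,n\}$.

*Entropy of differences.* Define $\partial f(i,j,l)=f(X_{ij})-f(X_{il})$. We use the $L_2$ norm of the uniform measure on the $mn^2$ triples.

For $g\in H$, the differences $\partial g$ vanish on row $i$ unless $X_i$ is within $\sqrt d\,r$ of the bounding hyperplane. Inside the cube, each such slab is contained in one of polynomially many (in $m$) fixed slabs of probability at most $Cr$. As $d\ge2$, the product $mr$ grows like a positive power of $m$. Chernoff's bound shows that, with probability tending to one,

$$\sup_{g\in H}\|\partial g\|\le\rho:=C\sqrt r\le1.\tag{9}$$

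This event depends only on the array, and we work on it.

We have $N(\tau,\partial H)\le C\tau^{-2d}$ for $\tau<2\rho$, and one ball suffices for $\tau\ge2\rho$. In the first range, $\tau^{-2d}\le(2\rho)^{2d}\tau^{-4d}$. Hence $\rho^{-1/2}\partial H$ satisfies (F1) with $W=4d$, with constants independent of $\kappa$ and $n$. Since $b_m\sqrt\rho\le C\kappa^{1/4}m^{(2d+1)/(4d)}$, we get

$$\ln N(\tau,\partial F_{Mb_m})\le C\Big(\frac{Mb_m\sqrt\rho}{\tau}\Big)^{4d/(2d+1)}\le C\Big(\frac{M\kappa^{1/4}}{\tau}\Big)^{4d/(2d+1)}m.$$

Take $\tau=\delta n^{-3/2}$. For small enough $\kappa$, there is then a $\tau$-net $\{\partial f':f'\in\mathcal N\}$ of $\partial F_{Mb_m}$ that depends only on the array and has $\ln|\mathcal N|\le m/n^2$.

*Guessing the sample.* Let each $f'\in\mathcal N$ guess the true point of each row to be the first minimizer of $f'-u$ in that row. Given the array, its number of correct guesses is binomial with parameters $m$ and $1/n$. This exceeds $2m/n$ with probability at most $e^{-2m/n^2}$. So, with probability tending to one, no member of $\mathcal N$ makes more than $2m/n$ correct guesses.

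Choose $f'\in\mathcal N$ with $\|\partial f'-\partial\hat f\|\le\tau$. At most $mn^2\tau^2/\delta^2=m/n$ rows contain a triple at which the two differ by $\delta$ or more.

Put $G=U\cap\{\hat f<u\}$, and consider any other row $i$. If $X_i\in U$, $\hat f(X_i)<u(X_i)-\delta$, and no decoy of the row lies in $G$, then $f'$ guesses that row correctly. Therefore

$$P_m(U\cap\{\hat f<u-\delta\})\le\frac3n+\frac{\#\{\text{decoys in }G\}}{m}.\tag{10}$$

Given the sample, the last term has mean

$$(n-1)\sum_{\text{cells }Z}\frac{P_m(Z)P(G\cap Z)}{P(Z)}\le n\Big(\sum_Z\frac{P_m(Z)^2}{P(Z)}\Big)^{1/2}P(G)^{1/2}.$$

The sum in parentheses has expectation at most $1+\#\{\text{cells}\}/m=O(1)$. Since $EP(G)\to0$, the last term of (10) tends to zero in mean. As $n$ was arbitrary, the lemma follows. □

6.3. *Inconsistency at time $b_m$.*

PROOF OF THEOREM 3.3. Write $\hat f=\hat f_{k_m}$. We first bound its training risk.

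Let $0<\kappa\le\frac12$ and $r=\kappa m^{-1/d}$. Take $T=1$ for a power loss and $T=2\ln(1/\kappa)$ otherwise, so that $\phi(T)\le\kappa^2$. Lemma 6.1 provides $\bar f$ equal to $TY_i$ at the $r$-isolated sample points and to zero at the others. It satisfies

$$\|\bar f\|_1\le CT\kappa^{-1/2}b_m\le Cb_m/\kappa.$$

Given $X_i$, the probability that it is not isolated is at most $C\kappa^d$. Hence $E\hat Q(\bar f)\le C\kappa^2$. Take expectations in (2), let $m\to\infty$, and then let $l\to\infty$ using (3). This gives

$$\limsup E\hat Q(\hat f)\le C\kappa^2+\frac{Q^*}{1+c\kappa/C},\tag{11}$$

where $C$ does not depend on $c$ or $\kappa$.

(i) Here $Q^*>0$, so the right-hand side of (11) is less than $Q^*$ for small $\kappa$. Suppose that $EQ(\hat f)\to Q^*$ along a subsequence.

On $U=\{0<\eta<1\}$, the conditional risk has a unique finite minimizer $u(x)$. Off $U$ its infimum is zero. Thus $Q^*=P[I_U\phi(Yu)]$. By convexity, missing $u(x)$ by more than $\delta$ costs at least a positive amount depending only on $x$ and $\delta$. It follows that $EP(U\cap\{|\hat f-u|>\delta\})\to0$.

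Apply Lemma 6.2 to the pairs $(\hat f,u-\delta)$ and $(-\hat f,-u-\delta)$. We get $EP_m(U\cap\{|\hat f-u|>2\delta\})\to0$. So along the subsequence, for every $\Lambda>0$,

$$\liminf E\hat Q(\hat f)\ge P\Big[I_U\min\Big(\Lambda,\inf_{|t|\le2\delta}\phi(Yu+t)\Big)\Big].$$

As $\delta\to0$ and $\Lambda\to\infty$, the right-hand side increases to $Q^*$. This contradicts (11).

(ii) Let $L_0=P(Y(2\eta(X)-1)<0)$, which is positive. Suppose that $EL(\hat f)\to L^*$ along a subsequence. Then both $EP(\eta>\frac12,\hat f<0)$ and $EP(\eta<\frac12,\hat f>0)$ tend to zero.

Apply Lemma 6.2 to $\pm\hat f$ with $u=0$. Among the sample points with $Y_i(2\eta(X_i)-1)<0$, the expected number with $Y_i\hat f(X_i)>\delta$ is $o(m)$. Letting $\delta\to0$, we find that along the subsequence

$$\liminf E\hat Q(\hat f)\ge\phi(0)L_0.\tag{12}$$

For large $c$, this contradicts (11) with $\kappa=c^{-1/2}$.

(iii) Let $X$ be uniform. Take $\eta=3/4$ where the first coordinate is at most $\theta$, and $\eta=1$ elsewhere. Then $L_0=\theta/4$ and $Q^*\le\theta\phi(0)$.

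Modify $\bar f$ by fitting only the isolated points of the noisy slab. Then add $T'$ times the indicator of the complementary half-space, where $\phi(T')\le\theta\kappa^2$. Now $E\hat Q(\bar f)\le C\theta\kappa^2$. With probability tending to one, the slab holds at most $2\theta m$ points, and then $\|\bar f\|_1\le T'+C\sqrt\theta\,b_m/\kappa$.

With $\kappa=\theta^{1/4}$, the argument for (11) gives

$$\limsup E\hat Q(\hat f)\le C\theta(\theta^{1/2}+\theta^{1/4}/c),$$

where $C$ does not depend on $\theta$. For small $\theta$, this is incompatible with (12). □

PROOF OF NECESSITY IN THEOREMS 3.1 AND 3.2(i). Suppose that $\beta_m\ge cb_m$ for some $c>0$ and infinitely many $m$. Stop at the last $k$ with $s_k\le\min(\beta_m,cb_m)$. This rule is within the budget. Along those $m$, it fails by parts (iii) and (i) of Theorem 3.3, respectively. □

6.4. *Large errors at unobserved points.*

LEMMA 6.3. *Suppose that $X$ has atoms indexed by $j\ge1$, with masses $q_j$ proportional to $j^{-3/2}$. Let $J$ be the first atom absent from the sample. With probability tending to one, $J>m^{0.6}$ and $q_J\ge(\ln m)/(4m)$.*

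PROOF. A union bound gives $\Pr(J\le m^{0.6})\le m^{0.6}e^{-m^{0.1}/C}\to0$.

The number of atoms with $\frac14\ln m\le mq_j\le\frac12\ln m$ is of order $(m/\ln m)^{2/3}$. For large $m$, each is absent with probability at least $m^{-1/2}/2$. So the expected number of absent ones diverges. The absence events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one. □

PROOF OF NECESSITY IN THEOREM 3.2(ii) AND (iii). Suppose that $\phi(-\beta_m)\ge cm/\ln m$ infinitely often, where $0<c<1$. For large $m$, define $\beta_m'>0$ by $\phi(-\beta_m')=cm/\ln m$. Stop at the last $k$ with $s_k\le\min(\beta_m,\beta'_m)$. Along a subsequence, $s_k=\beta_m'-o(1)$.

*Exponential loss.* Let $X$ take values $j\ge1$ with masses $q_j$, and let $Y=1$. Take $S=\{\pm g_j\}$ with $g_j=1-2I_{\{j\}}$. This class has $O(n)$ traces on $n$ points, so it has exponent $d$. Since $Q(Tg_j)\le e^{-T}+q_je^T$, we have $Q_S=0$.

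The step $h_kg_J$ raises every sample margin by $h_k$, which is optimal. Hence $\hat f_k=s_kg_J$ is a run, and $Q(\hat f_k)\ge q_Je^{s_k}$. Along the subsequence, this exceeds $c/5$ with probability tending to one.

*Power losses.* Let $X$ take values $\pm j$, each with mass $q_j$, and let $Y=\operatorname{sign}X$. Take

$$S=\{\pm I_{\{i,-j\}}:i,j\ge1\}.$$

Definition 3.1 holds with $H=\{\pm1,\pm(2I_{\{i,-j\}}-1)\}$, which has $O(n^2)$ traces. To see that $Q_S=0$, consider $\sum_{i\le n}(I_{\{i,-j\}}-I_{\{j,-i\}})$ and let first $j$ and then $n$ tend to infinity.

Each step raises the margin of one atom and lowers, by the same amount, the margin of an atom of the opposite sign. Suppose that all observed atoms have margins in $[0,1]$. Then lowering one of them cannot reduce $\hat Q$. So there is an optimal step of the following form. It raises the margin $z$ of an observed atom by $\min(h_k,1-z)$, and it lowers the margin of the first unobserved atom of the opposite sign. Such steps keep the observed margins in $[0,1]$, and we always choose them.

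Let $\Sigma_k$ be the sum of the margins of the distinct observed atoms. Then $\Sigma_k\le s_k\le\sqrt m$. On the event of Lemma 6.3 for both signs, some observed margin is therefore still below 1. So each step either has full length or brings a new atom to margin 1. There are at most $\Sigma_k$ steps of the second kind. Hence $s_k\le(1+\bar h)\Sigma_k$, where $\bar h=\max_jh_j$.

The margins of the two first unobserved atoms add up to $-\Sigma_k$. Consequently, with probability tending to one,

$$Q(\hat f_k)\ge\frac{\ln m}{4m}\Big(\frac{s_k}{2+2\bar h}\Big)^p.$$

This is bounded away from zero along the subsequence. □

REMARK 6.1. These two examples use exact greedy steps with a particular resolution of ties. They show that the conditions cannot be relaxed in a theorem covering all classes and runs, as that of [24] does. A specific class may allow a larger budget. Theorem 3.3 does not depend on how ties are resolved.

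**7. Conclusion.** For classification, the largest safe total step-size is the same for all five losses. The dependence on the loss in earlier guarantees is real for the convex risk, where it comes from large errors on small unobserved sets. For threshold networks in fixed dimension $d\ge2$, overfitting starts to do harm at the same order of total step-size at which it becomes possible.

Two matters remain open. For the exponential risk, our conditions on $e^{\beta_m}$ differ by a factor $(\ln\ln m)^2$. Also, we have located the end of the first period of consistency, and we have not shown that consistency cannot return at much later stopping times.

## APPENDIX

**A.1. The remainder for the exponential loss.** We complete the proof of sufficiency in Theorem 3.2(iii). Enlarging the budget if necessary, we may assume that

$$\ln m-3\ln\ln m\le\beta\le\ln m.$$

Boosting iterates have bounded empirical risk. By (7) and (8), with probability $1-O(m^{-2})$, all iterates in $F_\beta$ satisfy $\max(Q(f),\hat Q(f))\le\ln^4m$.

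Repeat the proof of Lemma 4.3, applied to $-f$, for functions $f$ with this property. By Markov's inequality, the risk of a violating $f$ on the second sample is at most $4\ln^4m$ with probability at least $3/4$. This event and the Chebyshev event occur together with probability at least $1/2$. So separators are needed only for those $f\in F_\beta$ with

$$\sum_{i\le2m}e^{-y_if(x_i)}\le5m\ln^4m,$$

a condition that swaps do not affect. For such $f$, the numbers $z_i=\beta+y_if(x_i)\in[0,2\beta]$ satisfy

$$\#\{i:z_i\le R\}\le5e^R\ln^7m\qquad\text{for all }R.\tag{13}$$

Call $G$ an *$(R,\tau)$-set* if $\{z\le R\}\subset G\subset\{z\le R+\tau\}$. Level $j$ of (7) requires such a set with $R=\beta-t_j\in[0,2\beta]$ and $\tau=\ln(1+\delta)$.

*One approximation.* Let $0\le R\le2\beta$ and $0<\tau\le R+1$. We have $z_i=2\beta\mu\{g:y_ig(x_i)=1\}$ for a probability measure $\mu$ on $H$. Apply (F4) with

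$$\theta=\frac{R+1}{8\beta},\qquad\zeta=\frac{\tau}{8(R+1)}.$$

This gives approximations $z_i'$ with $|z_i'-z_i|\le\zeta\max(R+1,z_i)$. Then $\{z'\le R+\tau/2\}$ is an $(R,\tau)$-set. It is determined by a list of at most

$$C\beta(\ln\beta)(R+1)/\tau^2\tag{14}$$

members of $H$.

*Nested approximations.* Put $R_l=2^l(R+1)$, and let $l_*\le C\ln\beta$ be the first $l\ge0$ with $R_l\ge2\beta$. Let $G_{l_*}$ consist of all indices. For $l<l_*$, let $G_l$ be the intersection of $G_{l+1}$ with the $(R_l,R_l)$-set constructed above. Each $G_l$ is again an $(R_l,R_l)$-set. By (13),

$$\ln(1+|G_l|)\le C(R_l+\ln\beta).$$

Given $G_{l+1}$, the set $G_l$ is determined by the traces on $G_{l+1}$ of the listed members of $H$. Each trace has at most $(1+|G_{l+1}|)^V$ possibilities. By (14), the logarithm of the number of possible sets $G_0$ is at most

$$C\sum_{l<l_*}\frac{\beta\ln\beta}{R_l}\,(R_l+\ln\beta)\le C\beta\ln^2\beta.$$

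Finally, intersect $G_0$ with the $(R,\tau)$-set for $\tau=\ln(1+\delta)$. This adds at most $C\beta(\ln\beta)(R+1)(R+1+\ln\beta)$ to the logarithm.

So at level $j$ we may replace $K(\tau_j)$ by $C(\beta-t_j+1)^2\beta\ln^2\beta$. Since $v_j=e^{t_j}$ and the $t_j$ are equally spaced, the remainder becomes

$$\frac{C\beta\ln^2\beta}{m}\sum_{j=1}^Je^{t_j}(\beta-t_j+1)^2\le C\,\frac{e^\beta(\ln m)(\ln\ln m)^2}{m},$$

as required. □

## REFERENCES

[1] ALEXANDER, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10** 115–136.

[2] AUER, P. and ORTNER, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning* **66** 151–163.

[3] BALL, K. and PAJOR, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces* 25–32. Cambridge Univ. Press.

[4] BARTLETT, P. L. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* **44** 525–536.

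[5] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[6] BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

[7] BLANCHARD, G., LUGOSI, G. and VAYATIS, N. (2003). On the rate of convergence of regularized boosting classifiers. *J. Mach. Learn. Res.* **4** 861–894.

[8] BLEI, R., GAO, F. and LI, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* **135** 4009–4018.

[9] CARL, B. (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* **29** 452–458.

[10] HAAS, M., HOLZMÜLLER, D., VON LUXBURG, U. and STEINWART, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems* **36**.

[11] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

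[12] KOLTCHINSKII, V. and PANCHENKO, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.* **30** 1–50.

[13] LI, Y., LONG, P. M. and SRINIVASAN, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* **62** 516–527.

[14] MANNOR, S. and MEIR, R. (2002). On the existence of linear weak learners and applications to boosting. *Machine Learning* **48** 219–251.

[15] MATOUŠEK, J. (1999). *Geometric Discrepancy.* Springer, Berlin.

[16] MATOUŠEK, J., WELZL, E. and WERNISCH, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** 455–466.

[17] MUKHERJEE, I., RUDIN, C. and SCHAPIRE, R. E. (2013). The rate of convergence of AdaBoost. *J. Mach. Learn. Res.* **14** 2315–2347.

[18] RAKHLIN, A. and ZHAI, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proc. Conference on Learning Theory*.

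[19] RUDELSON, M. and VERSHYNIN, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164** 603–648.

[20] SREBRO, N., SRIDHARAN, K. and TEWARI, A. (2010). Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems* **23**.

[21] SU, Y., LI, J. and LIU, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

[22] TELGARSKY, M. (2013). Boosting with the logistic loss is consistent. In *Proc. Conference on Learning Theory*. arXiv:1305.2648.

[23] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[24] ZHANG, T. and YU, B. (2005). Boosting with early stopping: Convergence and consistency. *Ann. Statist.* **33** 1538–1579.
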